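# Robust Designs for M-Estimation under Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Designs that are minimax for Least Squares against a misspecified response remain minimax when the error variances are unequal but bounded. They also remain minimax, up to a tuning constant, when Least Squares is replaced by M-estimation. We ask what happens when both changes are made. Unequal variances then alter the bias, and the Least Squares designs can be arbitrarily inefficient. This occurs with two parameters, for every non-linear score of Huber type, however slight the heteroscedasticity. An explicit flattening of the design weights restores a bound on the loss. We use it to determine, up to absolute constants, the largest factor by which heteroscedasticity can raise the minimax loss in a model with $p$ parameters. The factor is $1+t^2+t\sqrt p$, where $t$ measures the variation in the mean slope of the score.

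*Keywords:* finite design space, heteroscedasticity, Kantorovich inequality, minimax, misspecified model, regression design.

## 1. Introduction and summary

Since Huber (1975), designs for approximately specified regression models have been chosen to minimize the maximum, over a neighbourhood of the fitted response, of the integrated mean squared error of the predictions. Wiens (2015) surveys the subject. For Least Squares (LS) estimates on a finite design space, such designs are constructed in Wiens (2018).

Two results widen their scope. Wiens (2025) showed that, for LS, they remain minimax when the errors may be heteroscedastic, with a common bound on the variances. Hu and Wiens (2026), extending Wiens (1994), showed that for i.i.d. errors they remain asymptotically minimax under M-estimation. In their §2.3 and §5.1 they conclude that M-estimates are protected against heteroscedasticity as well.

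That last argument varies the covariance matrix of the scores $\psi(\varepsilon_i)$ while holding the mean slope $E[\psi'(\varepsilon_i)]$ fixed. But the slope changes with the error variance. An M-estimate therefore behaves like a weighted LS estimate with unknown weights, and these weights affect the bias. The effect is present in Kong and Wiens (2015), who construct designs for quantile regression under particular families of variance functions. We know of no earlier bound on what it can cost.

In this article we find that cost. In §2 we obtain the maximum loss, and show that equal variances are least favourable for the variance but not, in general, for the bias. Theorem 2 shows that the LS designs then carry no efficiency guarantee, even for $p=2$. In §3 we modify their weights, in closed form, so as to obtain one. Our main result is Theorem 4 of §4: over models with $p$ parameters, no choice of design improves on this guarantee by more than an absolute constant. In §5 we discuss Huber's estimate, and solve a design problem for the $L_1$ estimate exactly.

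All proofs are collected in the Appendix.

## 2. Minimax robustness under heteroscedasticity

### 2.1. Asymptotic theory

Let $\chi=\{x_1,\dots,x_N\}$ be the design space. Let $F$ be the $N\times p$ matrix of regressors, with rows $f^T(x_i)$ and rank $p<N$. As in Hu and Wiens (2026), the response in an experiment with $n$ runs satisfies

$$E[Y(x_i)]=f^T(x_i)\theta_0+\tau_i/\sqrt n,\qquad F^T\tau=0,\qquad \|\tau\|\le\kappa. \tag{1}$$

The $n_i$ errors at $x_i$ are $\varepsilon_{ij}=s_ie_{ij}$, where the $e_{ij}$ are independent copies of a random variable $e$. The scales $s_i\in[s_0,1]$ are unknown, and $s_0\in(0,1)$ is given. The estimate $\hat\theta_n$ minimizes $\sum_{i,j}\rho(Y_j(x_i)-f^T(x_i)\theta)$, where $\rho(y)=\int_0^y\psi$.

Let the columns of $Q$ be an orthonormal basis for the column space of $F$. For any non-negative $N$-vector $\xi$ put

$$D(\xi)=\operatorname{diag}(\xi),\qquad R(\xi)=Q^TD(\xi)Q,\qquad P(\xi)=QR^{-1}(\xi)Q^TD(\xi).$$

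Thus $P(\xi)y$ is the weighted LS fit to $y$. Products such as $w\xi$ and $\xi^2$ are taken elementwise. A *design* is a probability vector $\xi$ for which $R(\xi)$ is non-singular. We assume the following.

**C1)** The score $\psi$ is odd, weakly increasing and not identically zero. On $(0,\infty)$ it is concave and Lipschitz.

**C2)** The variable $e$ has finite variance, and has a density $g$ that is symmetric, bounded, continuous and positive.

**C3)** The proportions $n_i/n$ converge to a design $\xi$.

The mean slope of the score at scale $s$ is

$$a(s)=\frac{d}{du}E[\psi(se+u)]\Big|_{u=0}=E[\psi'(se)]+\frac{2\psi(0+)g(0)}{s}. \tag{2}$$

It is positive, continuous and non-increasing. Define $\sigma_M^2=E[\psi^2(e)]/a^2(1)$, and

$$w_i=\frac{a(s_i)}{a(1)},\qquad v_i=\frac{E[\psi^2(s_ie)]}{E[\psi^2(e)]},\qquad K=\frac{a(s_0)}{a(1)},\qquad t=\frac{K-1}{2\sqrt K}.$$

Then $v_i\le1$. As the scales vary, $w$ ranges over all of $[1,K]^N$.

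**Remark 1.** Assumption C1) covers the Huber, logistic and $L_1$ scores. Any scale constant is absorbed into $\psi$ and held fixed; the $L_1$ estimate needs none. If $K=1$ then, by (2), $\psi(0+)=0$ and $\psi'(s_0y)=\psi'(y)$ almost everywhere, so that $\psi$ is linear. Thus $K>1$ for every estimate other than LS, and we assume this from now on.

**Theorem 1.** *Under C1)–C3),*

$$\sqrt n\,F(\hat\theta_n-\theta_0)\overset{d}{\longrightarrow}N\Big(P(w\xi)\tau,\ \sigma_M^2\,QR^{-1}(w\xi)R(v\xi)R^{-1}(w\xi)Q^T\Big).$$

This is the usual sandwich formula. We include a proof for completeness.

### 2.2. The maximum loss

Write $ch_{\max}$ for the largest eigenvalue and $\|\cdot\|$ for the Euclidean and spectral norms. Put $U(\xi)=R^{-1}(\xi)R(\xi^2)R^{-1}(\xi)$, and

$$V(\xi)=\operatorname{tr}R^{-1}(\xi),\qquad B(\xi)=ch_{\max}U(\xi)=\|P(\xi)\|^2,\qquad J(\xi)=\sigma_M^2V(\xi)+\kappa^2B(\xi).$$

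Note that $B$ is unchanged if $\xi$ is multiplied by a constant. The function $J$ is the maximum loss for i.i.d. errors in Theorem 2 of Hu and Wiens (2026). Its minimizers are the LS designs of Wiens (2018), with tuning constant $\nu=\kappa^2/(\sigma_M^2+\kappa^2)$.

We too evaluate the integrated mean squared error at the asymptotic moments. By Theorem 1, $n$ times its bias component is $\|\tau\|^2+\|P(w\xi)\tau\|^2$. Since $P(I-QQ^T)P^T=Q(U-I)Q^T$, the maximum of this under (1) is $\kappa^2B(w\xi)$. The maximum loss, over both the response and the scales, is therefore $n^{-1}$ times

$$L(\xi)=\max_{s\in[s_0,1]^N}\Big\{\sigma_M^2\operatorname{tr}\big[R^{-1}(w\xi)R(v\xi)R^{-1}(w\xi)\big]+\kappa^2B(w\xi)\Big\}.$$

In the Loewner ordering $R(v\xi)\preceq R(\xi)\preceq R(w\xi)$, so the trace is at most $V(w\xi)\le V(\xi)$. Equal variances are thus least favourable for the first term. With $B_K(\xi)=\max_{w\in[1,K]^N}B(w\xi)$ we obtain

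$$\max\{J(\xi),\ \kappa^2B_K(\xi)\}\le L(\xi)\le\sigma_M^2V(\xi)+\kappa^2B_K(\xi). \tag{3}$$

For fixed regressors, $B_K(\xi)$ stays bounded as $K\to\infty$ (Stewart 1989), but the bound depends on the regressors. The following bounds apply to all models. They rest on the matrix Kantorovich inequality; see Marshall and Olkin (1990).

**Lemma 1.** *Let $\xi\ge0$, with $R(\xi)$ non-singular. Then*

*(i)* $\sqrt{B_K(\xi)}\le\sqrt{B(\xi)}+t\sqrt{\max_i\xi_i\cdot ch_{\max}R^{-1}(\xi)}$;

*(ii) if $t^2(B(\xi)-1)<1$, then*

$$B_K(\xi)\le\frac{(1+t^2)B(\xi)}{\big(1-t\sqrt{B(\xi)-1}\big)^2}.$$

### 2.3. Failure of the Least Squares designs

If $p=1$ then $B_K\le K^2B$, so a minimizer of $J$ is within a factor $K^2$ of minimizing $L$. With two parameters there is no such factor, even after the tuning constant is adjusted.

**Theorem 2.** *For every $C>1$ there exist a finite design space, $p=2$ regressors and a value of $\kappa$ with the following property. If $\xi$ minimizes $\sigma_M^2V+\eta\kappa^2B$ for some $\eta\in[0,C]$, then*

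$$L(\xi)\ge C\min_{\xi'}L(\xi').$$

In the model that we construct, the LS design estimates the second parameter partly from a few heavily replicated points. The resulting bias is kept out of the estimate of the first parameter only by an exact balance between two other groups of points. Unequal variances upset this balance.

## 3. Construction of flattened designs

Lemma 1(i) suggests reducing the largest design weights. For a design $\xi$ and $\lambda>0$ define

$$\xi^\lambda_i=\frac{\lambda\xi_i}{\lambda+\xi_i}.$$

These are the familiar weights of the group means in a one-way random effects model. They are less than $\lambda$, and they have the same support as $\xi$. The next lemma shows that they never increase the bias, and bounds their effect on the variance.

**Lemma 2.** *We have $U(\xi^\lambda)\preceq U(\xi)$ and $R^{-1}(\xi^\lambda)\preceq R^{-1}(\xi)+\lambda^{-1}U(\xi)$.*

We call

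$$\xi^\flat=\frac{\xi^\lambda}{\sum_i\xi_i^\lambda},\qquad\text{with }\lambda=\frac{\sigma_M^2\sqrt p}{\kappa^2t}=\frac{1-\nu}{\nu}\cdot\frac{\sqrt p}{t}, \tag{4}$$

the *flattened* version of $\xi$.

**Theorem 3.** *For every model and every design $\xi$,*

$$L(\xi^\flat)\le\Big\{(1+t)^2+(1+t)\sqrt{t\sqrt p}+t\sqrt p\Big\}J(\xi)\le3\big(1+t^2+t\sqrt p\big)J(\xi).$$

An experimenter can thus compute a minimizer of $J$ as before, and then apply (4). No maximization over variance functions is needed. Since $\min L\ge\min J$, the result is minimax to within the factor in braces, whatever the design space and the regressors.

## 4. The price of heteroscedasticity

For LS, heteroscedasticity does not raise the minimax loss at all. One might therefore hope that a better construction would remove $p$ from Theorem 3. For fixed $\psi$, $g$ and $s_0$, define

$$\Lambda(p)=\sup\frac{\min_\xi L(\xi)}{\min_\xi J(\xi)},$$

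where the supremum is over all finite design spaces, all sets of $p$ regressors and all $\kappa>0$.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $p\ge1$ and all $\psi$, $g$ and $s_0$ as above,*

$$c\big(1+t^2+t\sqrt p\big)\le\Lambda(p)\le3\big(1+t^2+t\sqrt p\big).$$

For any fixed estimate other than LS, the price is therefore of exact order $\sqrt p$. If $t$ varies with $p$, the price stays bounded if and only if $t=O(p^{-1/2})$.

The lower bound comes from an analysis of covariance with three common slopes. It has $p-6$ groups that must be sampled heavily, and three groups that cannot be. To keep the bias small, a design must spread the observations in each of the former groups over the covariate values. Model error in those groups then enters the slopes, and unequal variances pass it on to the remaining three intercepts. We use three covariates because $\|z\|^{-2}$ is locally integrable in three dimensions.

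## 5. Examples and discussion

### 5.1. Huber's estimate

Take Huber's score with corner $1.5$, and standard Normal $e$. For every $s_0$ we have $K<1/(2\Phi(1.5)-1)\simeq1.154$, and so $t<.072$. The factor in braces in Theorem 3 is then below $1.71$ for $p=4$, and below $2.8$ for $p=100$.

Small problems need no flattening with this score. Consider a straight line on $20$ equally spaced points spanning $[-1,1]$, as in Hu and Wiens (2026). The variance-minimizing design has $B=10$, so a minimizer of $J$ has $B\le10$. Lemma 1(ii) then gives $L\le1.64\,J$.

### 5.2. The $L_1$ estimate

For $\psi=\operatorname{sign}$ we have $K=1/s_0$, and the effect can be large in familiar models. Let $L_0=\lim_{s_0\downarrow0}L$. This is the maximum loss when only an upper bound on the variances is known.

**Lemma 3.** *Let a straight line be fitted by $L_1$ estimation on $N\ge3$ equally spaced points spanning $[-1,1]$, and put $S=\sum_ix_i^2$.*

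*(i) Every design with two adjacent support points has $L_0\ge\kappa^2N(N^2-1)/6$.*

*(ii) If $\nu\ge2/3$, the unique minimizer of $L_0$ places mass $1/2$ at each of $\pm1$. Its loss is $\sigma_M^2(N+S)+\kappa^2N/2$.*

For $N=20$ and $\nu=2/3$, the classical design has loss $47.4\,\sigma_M^2$. Spreading its replicates into clusters of adjacent points, as is recommended for i.i.d. errors, raises the loss to at least $2660\,\sigma_M^2$.

### 5.3. Scope of the results

Theorems 2 and 4 describe worst cases, and we have not tried to optimize $c$. The bounds $L\le(1+t\kappa/\sigma_M)^2J$, which follows from Lemma 1(i), and that of Lemma 1(ii) identify cases in which heteroscedasticity can safely be ignored. In particular, a large price requires $t\kappa/\sigma_M$ to be large. On a large design space this is compatible with a small average model error, since (1) bounds a sum over all $N$ points. We have not treated an auxiliary estimate of scale, whose limit would depend on both the design and the variances.

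## Appendix: Proofs

The models of Theorems 2 and 4 are built from a simpler allocation problem. A *reduced problem* consists of finitely many vectors $u_c$ spanning $\mathbb R^p$, with positive rational costs $\mu_c$. An *allocation* is a vector $m\ge0$ such that $\sum_c\mu_cm_c\le1$ and $M(m)=\sum_cm_cu_cu_c^T$ is non-singular. Put

$$\bar V(m)=\operatorname{tr}M^{-1}(m),\qquad\bar B(m)=ch_{\max}\big[M^{-1}(m)M(m^2)M^{-1}(m)\big].$$

Then $\bar B(m)=\max_{\|y\|=1}\|\hat\theta(y)\|^2$, where $\hat\theta(y)$ minimizes $\sum_cm_c(y_c-u_c^T\theta)^2$.

We turn a reduced problem into a sequence of models, indexed by $r=1,2,\dots$, as follows.

- Choose $\omega$ so that each $N_c=\omega\mu_c$ is an integer no smaller than $K$. Set $\kappa^2=\omega\sigma_M^2$.
- Choose $\zeta>ch_{\max}\sum_cu_cu_c^T$, and write $\zeta I-\sum_cu_cu_c^T=\sum_{l=1}^p\tilde u_l\tilde u_l^T$.
- For each $c$, the design space contains a *cell* of $N_c$ points at which $f=u_c/\sqrt{N_c}$. For each $l$, it contains $r$ further points at which $f=\tilde u_l/\sqrt r$.

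Points with equal regressors may be viewed as levels of a factor omitted from the fitted model. Define also

$$K_0=\min(K,3/2),\qquad\delta=\frac{K_0-1}{K_0+1},\qquad\beta=\max(1,K/16).$$

We have $1+t^2=(K+1)^2/(4K)\le K$ and $5\delta\ge(K-1)/(K+1)=t/\sqrt{1+t^2}$. Hence

$$\beta\ge(1+t^2)/16,\qquad\delta\sqrt\beta\ge t/20. \tag{A.1}$$

**Lemma A.1.** *(a) Let $m$ be an allocation of total cost one. In each model, the design spreading mass $\mu_cm_c$ uniformly over cell $c$ has $V=\zeta\omega\bar V(m)$ and $B=\zeta\bar B(m)$. Thus $J=\zeta\kappa^2\{\bar V(m)+\bar B(m)\}$.*

*(b) Let $\xi_r$ be designs for a sequence of models with $r\to\infty$, and suppose that $V(\xi_r)$ is bounded. Then there is an allocation $m$ such that, along a subsequence,*

$$V(\xi_r)\to\zeta\omega\bar V(m),\qquad\liminf B(\xi_r)\ge\zeta\bar B(m),\qquad\liminf B_K(\xi_r)\ge\zeta\beta\bar B(wm),$$

*the last for every vector $w$ with elements $w_c\in[1,K_0]$.*

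*Proof.* Since $F^TF=\zeta I$, we may take $Q=F/\sqrt\zeta$. For a design $\xi$, let $\xi(c)$ be the mass of cell $c$, and let $m_c=\xi(c)/\mu_c$. Then

$$\zeta\omega R(\xi)=M(m)+E,\qquad\zeta\omega^2R(\xi^2)\succeq M(m^2), \tag{A.2}$$

where $0\preceq E\preceq(\zeta\omega/r)I$. The second relation is the Cauchy–Schwarz inequality within cells. For the design in (a) it is an equality and $E=0$, which proves (a).

For (b), pass to a subsequence along which the vectors $m$ converge. The limit has $M(m)$ non-singular because $V(\xi_r)$ is bounded. The first two assertions now follow from (A.2). So does the third when $\beta=1$, on multiplying the weights in cell $c$ by $w_c$.

Suppose then that $K>16$. In cell $c$, take the points in decreasing order of their design weights. Raise their multipliers from $1$ to $K$, one at a time and the last perhaps only partly, until the mass of the cell has become $2w_c\xi(c)\le3\xi(c)$. The $j$ heaviest points carry at least a fraction $j/N_c$ of $\xi(c)$. The number of points used is therefore at most

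$$\lceil2N_c/(K-1)\rceil\le4N_c/K.$$

These points now carry mass at least $(2w_c-1)\xi(c)\ge w_c\xi(c)$. Hence the squares of their weights sum to at least $Kw_c^2\xi(c)^2/(4N_c)$. The resulting vector $\xi'$ satisfies

$$\zeta\omega R(\xi')=2M(wm)+E,\qquad\zeta\omega^2R(\xi'^2)\succeq(K/4)M(w^2m^2).$$

Since $B_K(\xi)\ge B(\xi')$, the third assertion follows with $\beta=K/16$. $\square$

### A.1. Proof of Theorem 1

The score is the sum of $\psi(0+)\operatorname{sign}(\cdot)$ and a Lipschitz function whose derivative is non-increasing in $|y|$. Dominated convergence then gives (2) and the stated properties of $a$.

For $u\in\mathbb R^p$ put $d=\tau-Qu$ and

$$Z_n(u)=\sum_{i,j}\big\{\rho(\varepsilon_{ij}+d_i/\sqrt n)-\rho(\varepsilon_{ij})\big\}.$$

This convex function is minimized at the $\hat u$ for which $Q\hat u=\sqrt nF(\hat\theta_n-\theta_0)$. Each summand equals

$$\psi(\varepsilon_{ij})d_i/\sqrt n+\int_0^{d_i/\sqrt n}\{\psi(\varepsilon_{ij}+y)-\psi(\varepsilon_{ij})\}\,dy.$$

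The integral has mean $a(s_i)d_i^2/(2n)+o(1/n)$. Its second moment is at most $(d_i^2/n)E[\{\psi(\varepsilon_{ij}+d_i/\sqrt n)-\psi(\varepsilon_{ij})\}^2]=o(1/n)$. Thus, for each $u$,

$$Z_n(u)-Z_n(0)=\tfrac12a(1)u^TR(w\xi)u-u^T\big\{z_n+a(1)Q^TD(w\xi)\tau\big\}+o_p(1).$$

Here $z_n=n^{-1/2}\sum_{i,j}\psi(\varepsilon_{ij})q_i$, and $q_i^T$ is the $i$th row of $Q$. By the Central Limit Theorem, $z_n\overset{d}{\to}N(0,E[\psi^2(e)]R(v\xi))$.

We apply the Basic Corollary of Hjort and Pollard (1993). It states that if convex random functions equal $\frac12u^THu-u^Th_n+o_p(1)$ for each $u$, with $H$ positive definite and $h_n=O_p(1)$, then their minimizers equal $H^{-1}h_n+o_p(1)$. Hence

$$\hat u=R^{-1}(w\xi)\big\{z_n/a(1)+Q^TD(w\xi)\tau\big\}+o_p(1),$$

and the theorem follows. $\square$

### A.2. Proof of Lemma 1

Let $W=D(w)$ with $w\in[1,K]^N$. For any $X$ with orthonormal columns, put $Z=X^TWX$ and $Y=WXZ^{-1}$. Since $W^2\preceq(K+1)W-KI$,

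$$Y^TY\preceq(K+1)Z^{-1}-KZ^{-2}\preceq\frac{(K+1)^2}{4K}I=(1+t^2)I. \tag{A.3}$$

Also $X^TY=I$. Therefore $(Y-X)^T(Y-X)=Y^TY-I$, and $\|Y-X\|\le t$.

For (i), write $D=D(\xi)$ and $R=R(\xi)$, and take $X=D^{1/2}QR^{-1/2}$. Then

$$\sqrt{B(\xi)}=\|D^{1/2}XR^{-1/2}\|,\qquad\sqrt{B(w\xi)}=\|D^{1/2}YR^{-1/2}\|,$$

and the triangle inequality gives the result.

For (ii), note that $y=DQR^{-1}h$ has $Q^Ty=h$ and $\|y\|^2=h^TU(\xi)h$. Thus $B(\xi)=\sec^2\vartheta$, where $\vartheta$ is the largest angle between a vector in the column space of $DQ$ and the column space of $Q$. Replacing $\xi$ by $w\xi$ replaces each such vector $y$ by $Wy$. By (A.3) with $X=y/\|y\|$, the angle between $y$ and $Wy$ is at most $\arctan t$. The hypothesis says that $\vartheta+\arctan t<\pi/2$. Hence $B(w\xi)\le\sec^2(\vartheta+\arctan t)$, which is the stated bound. $\square$

### A.3. Proof of Theorem 2

For a positive integer $b$, consider the reduced problem

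$$u_\pm=(1,\pm b)^T/\sqrt2,\qquad u_0=(0,1)^T,\qquad\mu_\pm=1/2,\qquad\mu_0=1/(4b^4+b^2).$$

The diagonal elements of $M(m)$ are $M_{11}=(m_++m_-)/2$ and $M_{22}=b^2M_{11}+m_0$. The total cost is $\mu_0(4b^4M_{11}+M_{22})$. We have $\bar V\ge1/M_{11}+1/M_{22}$, with equality if and only if $m_+=m_-$. Under the cost constraint, this bound is uniquely minimized when the cost is one and $M_{22}=2b^2M_{11}$. So $\bar V$ has a unique minimizer $m_*$, and $(m_+,m_-,m_0)$ is then proportional to $(1,1,b^2)$.

The unit vector $y=(1,1,0)/\sqrt2$ is fitted exactly by $\theta=(1,0)^T$. Hence $\bar B\ge1$ for every allocation, whereas

$$\bar B(m_*)=\max\{1,(b^2+b^4)/(4b^4)\}=1.$$

Thus $m_*$ is the unique minimizer of $\bar V+\eta\bar B$ for every $\eta\ge0$.

Now take $w=(K_0,1,1)$ and $y=(0,0,1)$. The normal equations with weights $wm_*$ give

$$\hat\theta_1=-b\delta\hat\theta_2,\qquad\hat\theta_2=\Big(1+\frac{2K_0}{K_0+1}\Big)^{-1}\ge\frac13.$$

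Therefore $\bar B(wm_*)\ge\delta^2b^2/9$.

In the $r$th model, let $\xi_r$ minimize $\sigma_M^2V+\eta_r\kappa^2B$ for some $\eta_r\in[0,C]$. Comparison with the design of Lemma A.1(a) for $m_*$ shows that $V(\xi_r)$ is bounded. Every subsequence has a further subsequence along which $\eta_r$ tends to some $\eta$ and Lemma A.1(b) applies. By the same comparison, the limiting allocation minimizes $\bar V+\eta\bar B$, and so equals $m_*$. By (3),

$$\liminf L(\xi_r)\ge\zeta\kappa^2\delta^2b^2/9,$$

however the $\eta_r$ and the minimizers are chosen.

On the other hand, let $\xi'$ be the design of Lemma A.1(a) for $m=(1,1,0)$. It has $V(\xi')\le2\zeta\omega$, $B(\xi')=\zeta$, $\max_i\xi'_i=1/\omega$ and $ch_{\max}R^{-1}(\xi')=\zeta\omega$. By Lemma 1(i) and (3),

$$L(\xi')\le\zeta\kappa^2\{2+(1+t)^2\}.$$

Choose $b$ so that $\delta^2b^2/9>C\{2+(1+t)^2\}$, and then take $r$ sufficiently large. $\square$

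### A.4. Proof of Lemma 2

Delete the rows of $Q$ outside the support of $\xi$. Write $D,R,U$ for the matrices at $\xi$, and $D_\lambda,R_\lambda,U_\lambda$ for those at $\xi^\lambda$. Then $D_\lambda^{-1}=D^{-1}+\lambda^{-1}I$.

Put $H=DQR^{-1}$ and $H_\lambda=D_\lambda QR_\lambda^{-1}$, so that $Q^TH=Q^TH_\lambda=I$. The Gauss–Markov theorem, applied with covariance matrices $D^{-1}$ and $D_\lambda^{-1}$ in turn, gives the two inequalities in

$$R^{-1}+\lambda^{-1}U_\lambda\preceq H_\lambda^TD_\lambda^{-1}H_\lambda\preceq H^TD_\lambda^{-1}H=R^{-1}+\lambda^{-1}U.$$

The second expression in this chain equals $R_\lambda^{-1}$. Both assertions follow. $\square$

### A.5. Proof of Theorem 3

Write $V=V(\xi)$ and $B=B(\xi)$. Since $\sum_i\xi_i^\lambda\le1$, Lemma 2 gives

$$V(\xi^\flat)\le V(\xi^\lambda)\le V+pB/\lambda.$$

Since $\xi_i^\lambda\le\lambda$, Lemmas 1(i) and 2 give

$$\sqrt{B_K(\xi^\flat)}=\sqrt{B_K(\xi^\lambda)}\le\sqrt B+t\sqrt{\lambda V+B}\le(1+t)\sqrt B+t\sqrt{\lambda V}.$$

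Put $x=\sigma_M\sqrt V$, $y=\kappa\sqrt B$ and $d=t\sqrt p$. By (3) and (4),

$$L(\xi^\flat)\le x^2+dy^2+\big\{(1+t)y+\sqrt d\,x\big\}^2\le\big\{(1+t)^2+(1+t)\sqrt d+d\big\}(x^2+y^2).$$

Here $x^2+y^2=J(\xi)$, and the last factor in braces is at most $\frac32\{(1+t)^2+d\}\le3(1+t^2+d)$. $\square$

### A.6. Proof of Theorem 4

The upper bound is Theorem 3, applied to a minimizer of $J$.

For the lower bound, take any reduced problem and apply Lemma A.1(b) to minimizers of $L$. Their values of $V$ are bounded, by Theorem 3 and Lemma A.1(a). With (3) this gives

$$\Lambda(p)\ge\frac{\inf_m\max\big\{\bar V(m)+\bar B(m),\ \beta\max_w\bar B(wm)\big\}}{\bar V(m^\circ)+\bar B(m^\circ)}, \tag{A.4}$$

where $m^\circ$ is any allocation of cost one and $w_c\in[1,K_0]$.

First let the $u_c$ be the $p$ coordinate vectors, with $\mu_c=p^{-2}$ and $m_c^\circ=p$. Then $\bar V(m^\circ)=1$ and $\bar B\equiv1$. By (A.1),

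$$\Lambda(p)\ge\beta/2\ge(1+t^2)/32. \tag{A.5}$$

This proves the theorem for $p\le21$, since then $t\sqrt p\le3(1+t^2)$. From now on let $p=k+6$, with $k\ge16$.

*Step 1: the reduced problem.* Put

$$T=\delta\sqrt{\beta k}/200,\qquad b^2=k^2/T,$$

and choose an integer $q\ge2$ with $q^2\ge64T$. Divide $[-\frac12,\frac12]^3$ into $q^3$ equal subcubes. Let $\mathcal Z$ be the set of their centres, and let "ave" denote an average over $z\in\mathcal Z$.

Write $\theta=(\alpha,\gamma,\phi)\in\mathbb R^k\times\mathbb R^3\times\mathbb R^3$. There are two kinds of cells:

- for $j\le k$ and $z\in\mathcal Z$, a cell with $u_{jz}^T\theta=q^{-3/2}(\alpha_j+z^T\phi)$ and cost $1/(2k^2q^3)$;
- for $l\le3$, two cells with $u_{l\pm}^T\theta=\gamma_l\pm b\phi_l$, each of cost $1/12$.

The allocation $m^\circ_{jz}=k$, $m^\circ_{l\pm}=1$ has cost one. Both $M(m^\circ)$ and $M(m^{\circ2})$ are diagonal. The elements of $M(m^\circ)$ are $k$ for $\alpha$, $2$ for $\gamma$, and

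$$2b^2+k^2(1-q^{-2})/12\ge k^2/16$$

for $\phi$. Those of $M(m^{\circ2})$ are $k^2$, $2$, and at most $k$ times the last value. Hence

$$\bar V(m^\circ)+\bar B(m^\circ)\le\Big(1+\frac32+\frac{48}{k^2}\Big)+\max\Big(1,\frac12,\frac{16}k\Big)\le4. \tag{A.6}$$

We shall show that the numerator of (A.4) is at least $T$. Fix an allocation $m$ with $\bar V(m)+\bar B(m)\le T$. We must find $w$ with $\beta\bar B(wm)\ge T$.

*Step 2: the allocation is spread within groups.* Define $\bar m_j=\operatorname{ave}m_{jz}$ and $\bar z_j=\operatorname{ave}(m_{jz}z)/\bar m_j$, and

$$S_1=\sum_j\operatorname{ave}\big(m_{jz}\|z-\bar z_j\|^2\big),\qquad S_2=\sum_j\operatorname{ave}\big(m_{jz}^2\|z-\bar z_j\|^2\big).$$

Since $\|z-\bar z_j\|^2\le3$, the Cauchy–Schwarz inequality gives

$$S_1^2\le3kS_2. \tag{A.7}$$

The $\bar m_j$ are diagonal elements of $M(m)$, so $\sum_j1/\bar m_j\le\bar V(m)\le T$. By Jensen's inequality, $\sum_j\bar m_j^2\ge k^3/T^2$.

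The normal equation for $\alpha_j$ is

$$\hat\alpha_j+\bar z_j^T\hat\phi=q^{-3/2}\sum_zm_{jz}y_{jz}/\bar m_j.$$

Maximizing the square of each side over unit vectors $y$ gives

$$\operatorname{ave}(m_{jz}^2)/\bar m_j^2\le(1+\|\bar z_j\|^2)\bar B(m)\le2T. \tag{A.8}$$

If $x$ lies in the subcube centred at $z$, then $\|x-\bar z_j\|^2\le2(\|z-\bar z_j\|^2+q^{-2})$. Among sets of unit volume, the integral of $\|x-\bar z_j\|^{-2}$ is largest for a ball centred at $\bar z_j$. Therefore

$$\operatorname{ave}\frac1{\|z-\bar z_j\|^2+q^{-2}}\le2\int_{[-1/2,1/2]^3}\frac{dx}{\|x-\bar z_j\|^2}\le8\pi\Big(\frac3{4\pi}\Big)^{1/3}<16.$$

By the Cauchy–Schwarz inequality, (A.8) and the choice of $q$,

$$\bar m_j^2\le16\operatorname{ave}\big\{m_{jz}^2(\|z-\bar z_j\|^2+q^{-2})\big\}\le16\operatorname{ave}\big(m_{jz}^2\|z-\bar z_j\|^2\big)+\bar m_j^2/2.$$

Summing over $j$ gives

$$S_2\ge k^3/(32T^2). \tag{A.9}$$

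*Step 3: the choice of $w$.* For each $l$, put $w=K_0$ on whichever of the cells $l+$ and $l-$ has the larger allocation, breaking ties arbitrarily. Put $w=1$ on all other cells. Write $m'=wm$, and

$$d_l=\frac{m'_{l+}-m'_{l-}}{m'_{l+}+m'_{l-}}.$$

Then $|d_l|\ge\delta$. The cost constraint gives $\sum_l(m'_{l+}+m'_{l-})\le12K_0\le18$.

Consider data with all $y_{l\pm}=0$, fitted with the weights $m'$. The normal equation for $\gamma_l$ is $\hat\gamma_l=-bd_l\hat\phi_l$. Eliminating $\alpha$ and $\gamma$ leaves

$$G\hat\phi=q^{-3/2}\sum_{j,z}m_{jz}(z-\bar z_j)y_{jz}, \tag{A.10}$$

where

$$G=\sum_j\operatorname{ave}\big\{m_{jz}(z-\bar z_j)(z-\bar z_j)^T\big\}+b^2\operatorname{diag}\big\{(m'_{l+}+m'_{l-})(1-d_l^2)\big\}.$$

Thus $\|G\|\le\operatorname{tr}G\le S_1+18b^2$. The right side of (A.10) is a linear map of $y$ into $\mathbb R^3$, with squared Frobenius norm $S_2$. Some unit vector $y$ therefore gives $\|G\hat\phi\|^2\ge S_2/3$. For this $y$,

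$$\bar B(wm)\ge\|\hat\gamma\|^2\ge\delta^2b^2\|\hat\phi\|^2\ge\frac{\delta^2b^2S_2}{3(S_1+18b^2)^2}.$$

By (A.7), (A.9) and the definition of $b$,

$$\frac{S_1+18b^2}{\sqrt{S_2}}\le\big(\sqrt3+18\sqrt{32}\big)\sqrt k\le104\sqrt k.$$

Hence, as required,

$$\beta\bar B(wm)\ge\frac{\beta\delta^2k}{3\cdot104^2\,T}=\frac{200^2}{3\cdot104^2}\,T>T.$$

Now (A.4), (A.6) and (A.1) give $\Lambda(p)\ge T/4\ge t\sqrt p/20000$. Together with (A.5), this completes the proof. $\square$

### A.7. Proof of Lemma 3

We have $S=N(N+1)/\{3(N-1)\}$, so that $N/3<S\le N$.

Take two support points of $\xi$, at distance $d$ and with midpoint $\bar x$. Put $w=K$ at these points and $w=1$ elsewhere. As $K\to\infty$, $P(w\xi)$ tends to interpolation at the two points. Applying it to the unit vector with values $\pm1/\sqrt2$ there, and using (3), gives

$$L_0(\xi)\ge2\kappa^2(S+N\bar x^2)/d^2. \tag{A.11}$$

With $d=2/(N-1)$ this proves (i).

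For a two-point design the fit interpolates. Thus $B(w\xi)$ does not depend on $w$, and $L_0=J$. The unit vector with equal values at the two points shows that $B\ge N/2$. Also

$$V\ge N+S\Big/\sum_i\xi_ix_i^2\ge N+S,$$

with equality throughout only for equal masses at $\pm1$. That design has $U=\operatorname{diag}(N,S)/2$, and so $B=N/2$. It is therefore the unique best two-point design, with the stated loss.

A design with three or more support points has two of them in $[0,1]$, or two in $[-1,0]$. For these, $d\le1$ and $|\bar x|\ge d/2$. If $\nu\ge2/3$ then $\kappa^2\ge2\sigma_M^2$, and (A.11) gives

$$L_0(\xi)\ge\kappa^2(2S+N/2)>\sigma_M^2(N+S)+\kappa^2N/2.$$

This proves (ii). $\square$
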